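\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Query Complexity of Active Learning via Counting and Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner sees many unlabeled points and pays only for the labels it
requests. Chen, Song, Sun, Yin and Zhuo showed that $O(d/\eps)$ labels suffice
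for regression over a $d$-dimensional function family with a $\rho$-nearly
orthonormal basis. Their proof, like the related proofs of Chen and Price and
of Dolbeault and Chkifa, selects points one at a time and controls a random
Gram matrix with barrier potentials. We give a short proof in which this
process is replaced by one count of Gram determinants and one separating
hyperplane. On any fixed dataset, it shows that $k\ge d$ labels give expected
excess loss at most $d/(k+1-d)$ times the optimal loss. The theorem follows,
with no dependence on $\rho$ in the error or in the number of unlabeled points.
\end{abstract}

\section{Introduction}

In many regression tasks, inputs are cheap and labels are expensive. It is
then natural to collect a large pool of inputs and to label a small, carefully
chosen part of it. The number of labels needed to come close to the best
predictor is the query complexity of the task.

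Chen, Song, Sun, Yin and Zhuo~\cite{css23} studied this quantity for the span
of $d$ functions that are $\rho$-nearly orthonormal under the unknown input
distribution. Their main theorem (Theorem~4.1, stated formally as Theorem~F.1)
uses $O((1+\rho d)(K\log d+K/\eps))$ unlabeled points and $O(d/\eps)$ labels,
where $K$ is the condition number of the family. It bounds the excess loss by
$O(\eps(1+\rho d))$ times the optimal loss.

The hard part is to avoid a factor $\log d$ in the number of labels.
Independent sampling from a fixed distribution cannot do this, because of the
coupon collector problem. The earlier proofs that we know use a randomized
spectral sparsifier instead. The sampling distribution changes after each
point, and a potential function tracks the eigenvalues of the sample. This
suggests a question:
\begin{center}
{\it Is there a proof of the $O(d/\eps)$ bound that does not analyze a
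sampling process?}
\end{center}

We give one. By duality, it is enough to choose good points when the second
moment matrix of the labels is known. This amounts to choosing rows of a known
matrix, and a weighted average over all choices shows that a good one exists.
The bound comes from one observation: a set of $k+1$ indices has at most $d$
elements in $\{1,\dots,d\}$, and at least $k+1-d$ elements outside it.

We obtain the following.
\begin{itemize}
\item A complete proof of the main theorem of~\cite{css23} that uses no
barrier, martingale or stopping rule, and no eigenvalue bound for the labeled
points.
\item Bounds that do not involve $\rho$, with at most
$d-1+\lceil d/\eps\rceil$ labels on every run.
\item A polynomial-time version that loses a constant factor. The theorem makes
no claim about running time, so this part is optional.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} credits earlier work. Section~\ref{sec:prelim} fixes
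the model and the algorithm. Section~\ref{sec:result} states the theorem,
Section~\ref{sec:overview} explains the argument, and
Section~\ref{sec:conclusion} concludes. The full proof is in
Appendices~\ref{app:prelim}--\ref{app:main}.

\section{Related Work}\label{sec:related}

\paragraph{Active regression by sparsification.}
Chen and Price~\cite{cp19} proved the $O(d/\eps)$ bound and showed that it is
optimal. They used Lee and Sun's randomized form~\cite{ls18} of the
two-barrier method of Batson, Spielman and Srivastava~\cite{bss12},
and~\cite{css23} follows the same route. The theorem of~\cite{cp19} covers
every linear family, so the removal of $\rho$ is already implied by it. Our
contribution is the proof.

The simplest earlier proof of the label bound that we know is due to Dolbeault
and Chkifa~\cite[Section~3]{dc24}, who keep only the lower barrier. We compare
with it in Section~\ref{sec:overview}. To pass from a finite pool to the
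unknown distribution we use the standard argument of~\cite{cdl13,cp19}, with
the trace exponential method of Ahlswede and Winter~\cite{aw02}.

\paragraph{Volume sampling.}
Weighting subsets of rows by their Gram determinants is the volume sampling of
Deshpande, Rademacher, Vempala and Wang~\cite{drvw06}. Guruswami and
Sinop~\cite{gs12} used it to obtain the ratio $(k+1)/(k+1-d)$ for column subset
selection. Belhadji, Bardenet and Chainais~\cite{bbc20} computed its expected
error on a single linear functional. The inequality in our
Lemma~\ref{lem:rows} can be deduced from their formula and
\cite[Lemma~3.1]{gs12}. We prove it by a direct count, without eigenvalues or
Schur concavity.

Volume sampling has also been applied to the design matrix itself. It gives
loss ratio $d+1$ with $d$ labels~\cite{dw17}, and a rescaled form gives ratio
$1+\eps$ with $O(d\log d+d/\eps)$ labels~\cite{dwh18}. We apply it to a
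different matrix, which describes the labels and is supplied by duality.

\paragraph{Minimax arguments.}
Trading a worst-case input for a known input distribution is Yao's
principle~\cite{yao77}. Derezi\'nski, Clarkson, Mahoney and
Warmuth~\cite{dcmw19} posed label selection as a minimax design problem and
gave unbiased estimators with $O(d\log n+d/\eps)$ labels out of $n$.
Borodow~\cite{bor26} recently studied the role of labels in data selection for
least squares. We have not compared the bounds of that paper with ours, and we
claim no priority for the constant $d/(k+1-d)$.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. The Euclidean, spectral and Frobenius norms are
$\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive
semidefinite order. For a distribution $D$ and a pool $\XX=(x_1,\dots,x_n)$,
put $\|h\|_D^2:=\E_{x\sim D}[h(x)^2]$ and
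$\|h\|_\XX^2:=\frac1n\sum_{i=1}^n h(x_i)^2$.

\subsection{Active learning}\label{sub:model}

Pairs $(x_i,y_i)$ are drawn independently from an unknown distribution with
$\E[y^2]<\infty$, whose $x$-marginal $D$ has domain $\Omega$. The learner sees
every $x_i$, and sees $y_i$ only on request. It can evaluate a basis
$v_1,\dots,v_d$ of a linear space $\FF$ of real functions on $\Omega$. Let
$f^*$ minimize $\E[(y-f(x))^2]$ over $f\in\FF$, and put
\begin{align*}
\sigma^2:=\E[(y-f^*(x))^2],\qquad
K:=\sup_{h\in\FF,\,h\ne0}\ \frac{\sup_{x\in\Omega}h(x)^2}{\|h\|_D^2}.
\end{align*}
We assume $K<\infty$, so $\|\cdot\|_D$ is a norm on $\FF$. The learner is
Algorithm~\ref{alg:main}, where $\vec y:=(y_1,\dots,y_n)^\top$.

\begin{algorithm}[!ht]
\caption{Active learning with a sparse linear estimator}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Learn}{$\FF,\XX,k$}
\State If $\|\cdot\|_\XX$ is not a norm on $\FF$, output $\wt f\gets0$ and stop
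\State Find a basis $h_1,\dots,h_d$ of $\FF$ that is orthonormal for
$\|\cdot\|_\XX$
\State Form $V\in\R^{d\times n}$ with $V_{j,i}=h_j(x_i)/\sqrt n$
\Comment{$V$ has orthonormal rows}
\State Draw the matrix $G$ of Lemma~\ref{lem:query}
\Comment{at most $k$ nonzero columns}
\State Request $y_i$ for each nonzero column $i$ of $G$
\State Output $\wt f\gets\frac1{\sqrt n}\sum_{j=1}^d(G\vec y)_j\,h_j$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{\texorpdfstring{$\rho$}{rho}-nearly orthonormal basis}

\begin{definition}[\cite{css23}]
The basis $v_1,\dots,v_d$ is $\rho$-nearly orthonormal if $\|v_i\|_D=1$ for all
$i$ and $|\E_{x\sim D}[v_i(x)v_j(x)]|\le\rho$ for all $i\ne j$.
\end{definition}

The quantities $f^*$, $\sigma$ and $K$ do not depend on the basis. Our proof
works for any basis, and hence for every $\rho$.

\section{Query Complexity of a Linear Function Family}\label{sec:result}

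\begin{theorem}[Informal version of Theorem~\ref{thm:formal}]
\label{thm:informal}
Assume the following.
\begin{itemize}
\item $\FF$ is a $d$-dimensional linear family with condition number $K$, for
example the span of a $\rho$-nearly orthonormal basis.
\item $\eps\in(0,1)$.
\end{itemize}
Then a randomized algorithm with $O(K\log d+K/\eps)$ unlabeled points and
$O(d/\eps)$ labels outputs $\wt f\in\FF$ with
\begin{align*}
\E\big[\|\wt f-f^*\|_D^2\,\big|\,\EE\big]\le O(\eps)\cdot\sigma^2 .
\end{align*}
Here $\EE$ is an event of probability at least $0.999$ that depends only on the
unlabeled points. In particular, $\|\wt f-f^*\|_D^2\le O(\eps)\cdot\sigma^2$
with probability at least $0.99$.
\end{theorem}

Since $1+\rho d$ and $1+\rho d^2$ are at least $1$, this gives both
Theorem~4.1 and Theorem~F.1 of~\cite{css23}. The statement of Theorem~F.1 does
not display the event $\EE$, but its proof begins by conditioning on such an
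event, and~\cite{cp19} states the conditioning explicitly. For a pool of fixed
size, no algorithm can do without it (Appendix~\ref{sub:conditioning}).

\section{Overview of Techniques}\label{sec:overview}

\paragraph{High-level approach.}
Complete the matrix $V$ of Algorithm~\ref{alg:main} to an orthogonal matrix by
adding rows $W$. Up to scaling, $V\vec y$ is the least squares fit to the whole
pool, and $\|W\vec y\|_2^2$ is its loss. We want a random $G$ with at most $k$
nonzero columns such that, with $c=d/(k+1-d)$,
\begin{align}\label{eq:goal}
\E_G\big[(G-V)^\top(G-V)\big]\preceq c\,W^\top W .
\end{align}

\paragraph{Separation.}
Eq.~\eqref{eq:goal} is a convex condition on the distribution of $G$. If it
cannot be met, a separating hyperplane gives one matrix $Y$ with
$\|(G-V)Y\|_F^2>c\|WY\|_F^2$ for every admissible $G$.

\paragraph{Counting.}
To rule this out, we need $k$ rows of $Y$ whose span is close to the rows of
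$VY$. A squared distance times a squared volume is a squared volume in one more
dimension. So the volume-weighted errors on $VY$ and on $WY$ are both sums over
sets $T$ of size $k+1$. The first counts $T$ with multiplicity $|T\cap[d]|$,
and the second with multiplicity $|T\setminus[d]|$. The ratio of these numbers
is at most $c$.

\paragraph{Comparison with barrier proofs.}
The one-barrier proof of~\cite{dc24} defines an adaptive sampler and shows by
induction that it stays above a moving barrier. It uses the Sherman--Morrison
formula and a trace inequality to show that a potential does not grow in
expectation. It turns this into an eigenvalue bound that holds with some
probability, and restarts on failure. It then bounds the noise by a separate
martingale computation and tunes three parameters. The proofs
in~\cite{cp19,css23} also need an upper barrier and a stopping time.

Lemmas~\ref{lem:rows} and~\ref{lem:query} replace all of these steps and have
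no parameter to tune. Signal and noise need no separate treatment, since
Eq.~\eqref{eq:goal} already forces exact recovery when $W\vec y=0$. The
constant improves as well. With $r=(k+1)/d$, it is $1/(r-1)$, against
$1/(r(1-r^{-1/4})^7)$ in \cite[Eq.~(1)]{dc24}. In return, the barrier proofs
give an explicit sampler and a weighted least squares estimator, whereas ours
gives a general linear estimator.

\section{Conclusion}\label{sec:conclusion}

The $O(d/\eps)$ label bound is dual to a row selection inequality, and that
inequality follows by counting. This proves the main theorem of~\cite{css23}
without spectral sparsification. We have not revisited the applications to
neural networks in that paper. It would be interesting to find a closed form
for a distribution that satisfies Eq.~\eqref{eq:goal}.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:prelim} lists the standard facts that we use.
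Appendix~\ref{app:rows} contains the count and Appendix~\ref{app:query} the
separation. Appendix~\ref{app:main} finishes the proof.
Appendix~\ref{app:extra} discusses conditioning and running time, and is not
needed for the theorem.

\section{Preliminary}\label{app:prelim}

\subsection{Notations}

For a matrix $A$, let $A_S$ consist of the rows indexed by $S$. Let
$\Gamma(A):=\det(AA^\top)$ be the squared volume spanned by the rows of $A$,
and let $\Gamma(A,b)$ be the same quantity after the row $b$ is appended.

\subsection{Matrix Tools}

\begin{fact}[Base times height]\label{fact:volume}
If $b$ has distance $\ell$ from the row span of $A$, then
$\Gamma(A,b)=\Gamma(A)\,\ell^2$. If $b\ne0$ and $\Pi$ is the orthogonal
projection onto $b^\perp$, then $\Gamma(A,b)=\|b\|_2^2\,\Gamma(A\Pi)$.
\end{fact}

\begin{fact}\label{fact:minors}
Similar matrices have the same sum of principal $k\times k$ minors, since this
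sum is, up to sign, a coefficient of the characteristic polynomial.
\end{fact}

\begin{fact}[Golden--Thompson~\cite{gol65,tho65}]\label{fact:gt}
Symmetric matrices $A,B$ satisfy $\tr[e^{A+B}]\le\tr[e^Ae^B]$.
\end{fact}

\subsection{Definitions}

\begin{definition}\label{def:setup}
Let $V\in\R^{d\times n}$ have orthonormal rows, and choose $W$ so that
$U:=\left(\begin{smallmatrix}V\\W\end{smallmatrix}\right)$ is an orthogonal
$n\times n$ matrix. For an integer $k\ge d$, let $\GG_k$ be the set of
$d\times n$ matrices with at most $k$ nonzero columns, and let
$c:=d/(k+1-d)$.
\end{definition}

\section{Bound for Row Selection}\label{app:rows}

\begin{lemma}\label{lem:rows}
Assume the following.
\begin{itemize}
\item $V,W,\GG_k,c$ are as in Definition~\ref{def:setup}.
\item $Y\in\R^{n\times n}$ is arbitrary.
\end{itemize}
Then some $G\in\GG_k$ satisfies $\|(G-V)Y\|_F^2\le c\,\|WY\|_F^2$.
\end{lemma}

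\begin{proof}
If $Y$ has rank at most $k$, then at most $k$ of its rows span its row space,
so $GY=VY$ for some $G\in\GG_k$. Assume that the rank is larger. Below, $S$
ranges over the $k$-subsets of $[n]$, and $T$ over the $(k+1)$-subsets.

Let $b_1,\dots,b_n$ be the rows of $B:=UY$. The first $d$ form $VY$ and the
others form $WY$. Let $\Delta_{S,j}\le\|b_j\|_2^2$ be the squared distance from
$b_j$ to the row span of $Y_S$. The minimum of $\|(G-V)Y\|_F^2$ over all $G$
that vanish outside the columns $S$ is $\sum_{j\le d}\Delta_{S,j}$.

By Fact~\ref{fact:volume}, for any $b\neq0$ the sum $\sum_S\Gamma(Y_S,b)$ is
$\|b\|_2^2$ times the sum of the principal $k\times k$ minors of
$Y\Pi Y^\top$. By Fact~\ref{fact:minors}, it is unchanged when $Y$ is replaced
by $UY$. The same holds trivially for $b=0$. Hence, for each $j\in[n]$,
\begin{align}\label{eq:identity}
\sum_S\Gamma(Y_S)\,\Delta_{S,j}
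=\sum_S\Gamma(Y_S,b_j)
=\sum_S\Gamma(B_S,b_j)
=\sum_{T\ni j}\Gamma(B_T),
\end{align}
where the last step holds because $\Gamma(B_S,b_j)=0$ for $j\in S$. Therefore
\begin{align}
\sum_S\Gamma(Y_S)\sum_{j\le d}\Delta_{S,j}
&=\sum_T|T\cap[d]|\cdot\Gamma(B_T)\notag\\
&\le c\sum_T|T\setminus[d]|\cdot\Gamma(B_T)\notag\\
&=c\sum_S\Gamma(Y_S)\sum_{j>d}\Delta_{S,j}\notag\\
&\le c\,\|WY\|_F^2\sum_S\Gamma(Y_S),\label{eq:average}
\end{align}
where the first and third steps use Eq.~\eqref{eq:identity}, the second uses
$|T\cap[d]|\le d$ and $|T\setminus[d]|\ge k+1-d$, and the last uses
$\Delta_{S,j}\le\|b_j\|_2^2$. The weights $\Gamma(Y_S)$ are nonnegative and not
all zero. So some $S$ has $\sum_{j\le d}\Delta_{S,j}\le c\|WY\|_F^2$.
\end{proof}

\section{Query Complexity for a Fixed Dataset}\label{app:query}

\begin{lemma}\label{lem:query}
Let $V,W,\GG_k,c$ be as in Definition~\ref{def:setup}. Then there is a random
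$G\in\GG_k$, taking at most $n^2+1$ values, such that
\begin{align*}
\E_G\big[\|Gz-Vz\|_2^2\big]\le c\,\|Wz\|_2^2\qquad\text{for every }z\in\R^n.
\end{align*}
\end{lemma}

\begin{proof}
Put $Q(G):=(G-V)^\top(G-V)$. Let $\CC$ be the convex set of symmetric matrices
$M$ such that $M\succeq\sum_ip_iQ(G_i)$ for some probability vector $p$ and
some $G_i\in\GG_k$. By Carath\'eodory's theorem, $n^2+1$ terms always suffice.
We must show that $c\,W^\top W\in\CC$.

The set $\CC$ is closed. Indeed, along a convergent sequence in $\CC$, the
numbers $p_i\|G_i-V\|_F^2\le\tr[M]$ stay bounded. So on a subsequence each
$p_i$ converges, and $G_i$ converges in the closed set $\GG_k$ whenever
$\lim p_i>0$. Discard the other terms, which are positive semidefinite, and
pass to the limit.

Suppose that $c\,W^\top W\notin\CC$. By the separating hyperplane theorem, some
symmetric $R$ satisfies
\begin{align*}
\tr[RM]>c\,\tr[RW^\top W]\qquad\text{for all }M\in\CC .
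\end{align*}
Taking $M=Q(0)+tzz^\top$ with $t\to\infty$ gives $z^\top Rz\ge0$ for all $z$.
Thus $R=YY^\top$ for some $Y\in\R^{n\times n}$. Taking $M=Q(G)$ now gives
$\|(G-V)Y\|_F^2>c\|WY\|_F^2$ for all $G\in\GG_k$, which contradicts
Lemma~\ref{lem:rows}.
\end{proof}

Since $W^\top W=I-V^\top V$, the condition on $(p_i,G_i)$ involves only $V$ and
$k$, and not the labels. It is semialgebraic, so a solution can be computed by
quantifier elimination, as a Borel function of $V$.
Appendix~\ref{sub:time} gives an efficient alternative.

\section{Results for a Linear Function Family}\label{app:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Assume the following.
\begin{itemize}
\item $\FF,D,f^*,\sigma,K$ are as in Section~\ref{sub:model}.
\item $\eps,\delta\in(0,1)$.
\item $\XX$ consists of $n\ge8K\ln(d/\delta)+K/\eps$ independent points
from $D$.
\item $k=d-1+\lceil d/\eps\rceil$.
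\item $\EE$ is the event that $\|h\|_D^2\le2\|h\|_\XX^2$ for all $h\in\FF$.
\end{itemize}
Then $\Pr[\EE]\ge1-\delta$. Algorithm~\ref{alg:main} requests at most $k$
labels, and its output satisfies
\begin{align*}
\E\big[\|\wt f-f^*\|_D^2\,\big|\,\EE\big]\le\frac{12\,\eps}{1-\delta}\cdot
\sigma^2 .
\end{align*}
\end{theorem}

\begin{proof}
For the analysis only, let $u=(u_1,\dots,u_d)^\top$ be an orthonormal basis of
$\FF$ for $\|\cdot\|_D$. The definition of $K$, applied to
$h=\sum_ju_j(x)u_j$, gives $\|u(x)\|_2^2\le K$. Put
$\Sigma:=\frac1n\sum_iu(x_i)u(x_i)^\top$, so that
$\EE=\{\Sigma\succeq I/2\}$. Put $r_i:=y_i-f^*(x_i)$.

\medskip\noindent\emph{Step 1: the pool.}
The matrices $X_i:=u(x_i)u(x_i)^\top/K$ satisfy $0\preceq X_i\preceq I$ and
$\E[X_i]=I/K$. Let $a:=1-1/e>5/8$. Since $e^{-t}\le1-at$ on $[0,1]$, we have
$\E[e^{-X_i}]\preceq e^{-a/K}I$. Hence
\begin{align*}
1-\Pr[\EE]
\le e^{n/(2K)}\,\E\big[\tr[e^{-\sum_iX_i}]\big]
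\le e^{n/(2K)}\cdot d\,e^{-an/K}
\le\delta,
\end{align*}
where the first step is Markov's inequality, the second uses
Fact~\ref{fact:gt} and independence to remove one $X_i$ at a time, and the last
uses $n\ge8K\ln(d/\delta)$.

\medskip\noindent\emph{Step 2: the fit to all labels.}
On $\EE$, let $\wh f$ be the least squares fit to all $n$ pairs. In the basis
$u$, the function $\wh f-f^*$ has coefficients $\Sigma^{-1}g$, where
$g:=\frac1n\sum_ir_iu(x_i)$. The terms of $g$ are independent, and they have
mean zero because $f^*$ is optimal. So
\begin{align}\label{eq:full}
\E\big[\mathbf 1_\EE\,\|\wh f-f^*\|_D^2\big]
\le4\,\E\big[\|g\|_2^2\big]\le4K\sigma^2/n\le4\eps\sigma^2 .
\end{align}

\noindent\emph{Step 3: the fit to $k$ labels.}
Fix all $n$ pairs, and suppose that $\EE$ holds. In the notation of
Algorithm~\ref{alg:main}, $\wh f=\frac1{\sqrt n}\sum_j(V\vec y)_jh_j$. The
vector $(f^*(x_i))_{i\in[n]}$ lies in the row span of $V$, so $W\vec y=Wr$.
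Since $c\le\eps$, Lemma~\ref{lem:query} gives
\begin{align*}
\E_G\big[\|\wt f-\wh f\|_D^2\big]
\le2\,\E_G\big[\|\wt f-\wh f\|_\XX^2\big]
=\frac2n\,\E_G\big[\|G\vec y-V\vec y\|_2^2\big]
\le\frac{2\eps}n\,\|r\|_2^2 .
\end{align*}
Averaging over the pairs gives
$\E[\mathbf 1_\EE\|\wt f-\wh f\|_D^2]\le2\eps\sigma^2$. Together with
Eq.~\eqref{eq:full}, this yields
\begin{align*}
\E\big[\mathbf 1_\EE\,\|\wt f-f^*\|_D^2\big]
\le2\cdot2\eps\sigma^2+2\cdot4\eps\sigma^2=12\eps\sigma^2 .
\end{align*}
Dividing by $\Pr[\EE]$ finishes the proof.
\end{proof}

Theorem~\ref{thm:informal} is the case $\delta=0.001$. Its last claim follows
from Markov's inequality.

\section{Conditioning and Running Time}\label{app:extra}

\subsection{The Conditioning Is Necessary}\label{sub:conditioning}

Let $D$ be uniform on two points $\omega_1,\omega_2$, and let $v_j$ be
$\sqrt2$ times the indicator of $\omega_j$. Then $d=K=2$ and $\rho=0$. Let
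$y=f^*(x)$ with $f^*=v_2$ or $f^*=-v_2$, so that $\sigma=0$. With probability
$2^{-n}$ every point of the pool equals $\omega_1$, and the two cases look the
same. So any learner has unconditional expected error at least $2^{-n}$ in one
of the two cases. This exceeds every multiple of $\sigma^2$.

If the number of unlabeled points may be random and $\rho d\le1/2$, the
conditioning can be removed. By Gershgorin's theorem, the Gram matrix of
$v_1,\dots,v_d$ under $D$ has spectrum in $[1/2,3/2]$. Redraw the pool until
their empirical Gram matrix is at least $I/4$. This event contains $\EE$ and
implies $\Sigma\succeq I/6$. Steps~2 and~3, with $I/6$ in place of $I/2$, then
bound the unconditional expected error by $84\eps\sigma^2/(1-\delta)$. The
expected number of unlabeled points is at most $n/(1-\delta)$.

\subsection{A Polynomial-Time Version}\label{sub:time}

We replace the separation argument by Blackwell's approachability
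iteration~\cite{bla56}. The block matrix $Y$ below resembles one used by
Osinsky (see \cite[Remark~1]{ko26}). We count arithmetic operations and
symmetric eigendecompositions. We also use \cite[Theorem~1.2]{gs12}: for
invertible $Y\in\R^{n\times n}$, a $k$-set $S$ can be drawn with probability
proportional to $\Gamma(Y_S)$ in $O(kn^3)$ operations.

\begin{lemma}\label{lem:time}
Let $V,W,\GG_k,c$ be as in Definition~\ref{def:setup}. Then in expected time
polynomial in $n$ one can compute $G_1,\dots,G_L\in\GG_k$ with
$\frac1L\sum_{t=1}^L\|G_tz-Vz\|_2^2\le32c\,\|Wz\|_2^2$ for every $z\in\R^n$.
\end{lemma}

\begin{proof}
If $k\ge n$, take $L=1$ and $G_1=V$. Otherwise put $\kappa:=16c$.

Given $R\succ0$ of order $n-d$ with $\tr[R]\le2$, form the invertible matrix
$Y:=[\sqrt\kappa\,V^\top,\ W^\top R^{1/2}]$. Draw $S$ as above, and let $H$
minimize $\|(H-V)Y\|_F$ among matrices that vanish outside the columns $S$. By
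Eq.~\eqref{eq:average} and Markov's inequality, with probability at least
$1/2$,
\begin{align*}
\kappa\,\|HV^\top-I\|_F^2+\|HW^\top R^{1/2}\|_F^2
=\|(H-V)Y\|_F^2\le\kappa/4 .
\end{align*}
Repeat until this holds. Then $\|(HV^\top)^{-1}\|\le2$. Put
$G:=(HV^\top)^{-1}H\in\GG_k$ and $P:=WG^\top GW^\top$. Since $GV^\top=I$, we
have $G-V=GW^\top W$. Therefore
\begin{align*}
\|Gz-Vz\|_2^2=(Wz)^\top P\,(Wz)\qquad\text{and}\qquad\tr[PR]\le\kappa .
\end{align*}

Start with $M_0:=0$, and let $N_t$ denote the positive semidefinite part of
$M_t$. Apply the construction to $R:=N_t/\tr[N_t]+I/n$, omitting the first term
if $N_t=0$. Call the results $G_{t+1}$ and $P_{t+1}$, and set
$M_{t+1}:=M_t+P_{t+1}-\kappa I$. The bound $\tr[P_{t+1}R]\le\kappa$ gives both
$\tr[(P_{t+1}-\kappa I)N_t]\le0$ and $\tr[P_{t+1}]\le n\kappa$. So
\begin{align*}
\|N_{t+1}\|_F^2\le\|N_t+P_{t+1}-\kappa I\|_F^2\le\|N_t\|_F^2+4n^2\kappa^2 ,
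\end{align*}
where the first step holds because $\|N_{t+1}\|_F$ is the distance from
$M_{t+1}$ to the negative semidefinite cone, which contains $M_t-N_t$. After
$L:=4n^2$ rounds we have $\|N_L\|_F\le L\kappa$. Hence $M_L\preceq L\kappa I$,
that is, $\frac1L\sum_tP_t\preceq2\kappa I$.
\end{proof}

With a uniformly random $G_t$ in Algorithm~\ref{alg:main},
Theorem~\ref{thm:formal} holds with $136$ in place of $12$.

\end{document}
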